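# A Global Convergence Rate for the Triangularized Orthogonalization-free Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The triangularized orthogonalization-free method (TriOFM) computes the $p$ lowest eigenpairs of a symmetric $n\times n$ matrix $A$ with $\lambda_p<0$. Gao, Li and Lu proved that it converges from almost every point of a bounded domain, but gave no rate. We prove a global rate for every fixed stepsize $\alpha\le 1/(30p\|A\|)$ and Gaussian initialization in a ball containing their domain. With high probability the error falls below $\varepsilon$ in $\widetilde O(1/(\alpha\Delta))$ iterations, where $\Delta$ is the relevant eigengap. The bound is logarithmic in $n$, the accuracy, the failure probability and the initialization scale. Its prefactor depends only on $p$ and $\|A\|/|\lambda_p|$, and is $O(p^2)$ after a spectral shift. Repeated eigenvalues are allowed. We also prove a gap-free residual bound, and a lower bound of order $(\alpha\Delta)^{-1}\log(n/\varepsilon)$ on an explicit family of matrices.

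## 1. Introduction

In configuration interaction calculations, one seeks a few low-lying eigenvectors of a matrix so large that repeated orthogonalization is impractical. Minimizing
$$f(X)=\|A+XX^\top\|_F^2,\qquad X\in\mathbb R^{n\times p},$$
avoids orthogonalization, but determines the eigenvectors only up to a rotation. TriOFM [1] removes this ambiguity by letting each column interact only with its predecessors.

Gao, Li and Lu [2] proved that TriOFM converges to the desired eigenvectors from almost every initial point in a bounded domain. Their proof uses the stable manifold theorem, which does not bound the time spent near unstable fixed points. They remark that they do not expect a provable global rate. This paper proves such a rate for the same iteration under random initialization.

### 1.1 Related Work

The closest results are the asymptotic theorem of [2] and the local linear rate of [1]. The triangular update also appears as *sequential nesting* in operator learning [3] and variational Monte Carlo [4], where its fixed points are identified with ordered eigenpairs. We know of no earlier non-asymptotic global bound for this iteration.

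Other methods also update several deflated vectors at once. The parallel EigenGame method of [5] converges asymptotically with diminishing stepsizes. Parallel deflation [6] has a nearly linear rate, assuming that its inner eigensolver is a global contraction. For ordinary gradient descent on $f$ from a large initialization, the fast global rate in [7] is conditional on an assumed bound for the time needed to leave saddle points.

In general, almost sure avoidance of saddles [8] is compatible with exponentially long escape times [9]. Jin et al. [10] obtain fast escape by injecting noise and showing that the set of stuck points is thin. We adapt their two-point argument to a setting in which only the initial point is random. We also use three classical ideas: the Riccati structure and linearization of Oja-type flows [11], indefinite quadratic forms for exponential dichotomies [12], and the angle estimate for the noisy power method [13], which is also used in [2].

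### 1.2 Our Contributions

Assume $\lambda_p<0$ and $\alpha\le1/(30p\|A\|)$. The initial point is Gaussian, and our statements apply on the event $\alpha\|X^{(0)}\|_F^2\le 2/15$. This setting includes all stepsizes and initial points allowed in [2].

1. **A global linear rate** (Theorem 3.8). With high probability, the error decays like $e^{-\alpha\Delta t/4}$ after $\widetilde O(1/(\alpha\Delta))$ iterations, for fixed $p$ and $\|A\|/|\lambda_p|$. This implies the theorem of [2] and also covers repeated eigenvalues.
2. **Polynomial complexity after a shift** (Corollary 3.10). Applied to $A-5\|A\|I$, the method needs $\widetilde O(p^3\|A\|/\Delta)$ iterations.
3. **A gap-free bound** (Theorem 3.9). For fixed $p$ and $\|A\|/|\lambda_p|$, the residual stays below $\varepsilon$ after $\widetilde O(1/(\alpha\|A\|\varepsilon^2))$ iterations, with high probability.
4. **A lower bound** (Theorem 5.1). The factor $1/(\alpha\Delta)$ is necessary in the worst case, as are the logarithms of $n$, the accuracy and the failure probability.

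We do not claim that the dependence on $p$ or the stepsize range is optimal. Without a shift, our prefactor can be quasi-polynomial in $p\|A\|/|\lambda_p|$.

### 1.3 Organization

Section 2 recalls the method. Section 3 states the lemmas and derives the main theorems, and Section 4 proves the lemmas. Section 5 gives the lower bound. Two auxiliary estimates are proved in the appendices.

## 2. TriOFM Revisit

The iteration is
$$X^{(t+1)}=X^{(t)}-\alpha\Big(AX^{(t)}+X^{(t)}\operatorname{triu}\big((X^{(t)})^\top X^{(t)}\big)\Big),\tag{2.1}$$
where $\operatorname{triu}$ keeps the upper triangle, including the diagonal. The first $k$ columns evolve independently of the later ones.

| Notation | Meaning |
|---|---|
| $\lambda_1\le\dots\le\lambda_n$ | Eigenvalues of $A$, with $\lambda_p<0$ |
| $\Lambda_p$ | $\operatorname{diag}(\lambda_1,\dots,\lambda_p)$ |
| $\rho$ | Spectral norm of $A$ |
| $x_k$, $X_k$ | The $k$-th column and the first $k$ columns of $X$ |
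| $X^+$ | The iterate following $X$ |
| $C,c$ | Positive absolute constants, which may change between occurrences |

The target set and the eigengap are
$$\mathcal X^*=\{X:AX=X\Lambda_p,\ X^\top X=-\Lambda_p\},$$
$$\Delta=\min\{\lambda-\lambda_k:\ k\le p,\ \lambda\in\operatorname{spec}(A)\cup\{0\},\ \lambda>\lambda_k\}.$$
Thus $0<\Delta\le|\lambda_p|$, even if eigenvalues are repeated. For simple eigenvalues, $\mathcal X^*$ is the set of stable fixed points found in [1].

Two further quantities measure the spread of the wanted eigenvalues. Put
$$\kappa=\frac{2p\rho}{|\lambda_p|},\qquad h(k)=\#\{j\le p:|\lambda_j|>\tfrac32|\lambda_k|\}<k.$$
Let $b$ be the number of applications of $h$ needed to send $p$ to $0$. Then
$$b\le\min\{p,\ 1+\log_{3/2}(\lambda_1/\lambda_p)\},$$
and $b=1$ exactly when $\lambda_1/\lambda_p\le3/2$.

For comparison, the main theorem of [2] is as follows.

**Theorem 2.1** ([2]). *Let $R_i=2^{i-1}\sqrt{3\rho}$ and $\alpha\le1/(10R_p^2)$. For almost every $X^{(0)}$ with $\|x_i^{(0)}\|\le R_i$ for all $i$, the iteration converges to $\mathcal X^*$.*

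The proof in [2] treats the wanted eigenvalues as simple. We do not use this theorem below.

## 3. Global Convergence Analysis of TriOFM

While the earlier columns are moving, a later column can lose almost all of its component along its target eigenvector. A crude bound on this loss multiplies the waiting time by $\rho/\Delta$ for every column.

We avoid this by a monotonicity property. The deflated matrix seen by column $k$ satisfies a Riccati inequality, so its eigenvalues cross a suitable threshold in only one direction, at most $k-1$ times in total. Between crossings, the initial points that keep the column too short form a thin set. A trace identity converts this information on column lengths into a bound on $f$.

Call a matrix $Y$ *admissible* if $\alpha\|Y\|_F^2\le2/15$.

**Assumption 3.1.** The stepsize satisfies $0<\alpha\le1/(30p\rho)$. The entries of $X^{(0)}-\bar X$ are independent $\mathcal N(0,\sigma^2)$ variables, where $\bar X$ is a fixed admissible matrix and $0<\sigma\le\sqrt\rho$.

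The center $\bar X$ may be zero or an unstable fixed point. The stepsizes of Theorem 2.1 satisfy this assumption because $4^{p-1}\ge p$. Its initial points are admissible because $\sum_iR_i^2\le\frac43R_p^2$.

**Normalization.** In the lemmas and proofs we take $\rho=1$, by replacing $(A,X,\alpha)$ with $(A/\rho,X/\sqrt\rho,\alpha\rho)$. Write
$$B=-A,\quad \mu_k=-\lambda_k,\quad M_k=\operatorname{diag}(\mu_1,\dots,\mu_k),\quad d_k=\|x_k\|^2,\quad H_k=B-X_kX_k^\top.$$
Then
$$x_k^+=x_k+\alpha H_kx_k=\big(I+\alpha(H_{k-1}-d_kI)\big)x_k.\tag{3.1}$$
The excess objective value of the first $k$ columns is
$$\mathcal E_k=f(X_k)-\min_{Y\in\mathbb R^{n\times k}}f(Y)=\|X_k^\top X_k\|_F^2-2\operatorname{tr}(X_k^\top BX_k)+\sum_{j\le k}\mu_j^2.\tag{3.2}$$

All lemmas are under Assumption 3.1. In the deterministic ones, the columns involved are assumed to form an admissible matrix at time $0$.

**Lemma 3.2.** *For all $t$, we have $d_k^{(t)}\le\max\{d_k^{(0)},1\}$ and $\alpha\|X_k^{(t)}\|_F^2\le1/6$. For $t\ge1$,*
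$$\|X_k^{(t)}\|^2\le\tfrac{12}5\big(1+\tfrac1{\alpha t}\big).$$
*If $0<\nu\le2$ and $H_{k-1}^{(t)}\preceq\nu I$ for all $t\ge t'$, then $d_k^{(t)}\le\nu+1/(\alpha(t-t'))$ for $t>t'$. In particular, $\|X_k^{(t)}\|^2\le3$ and $d_k^{(t)}\le13/12$ for $t\ge12/\alpha$.*

**Lemma 3.3.** *(a) For $t\ge12/\alpha$, we have $\|H_kx_k\|^2\le7\mathcal E_k$.*

*(b) The $i$-th largest eigenvalue $\nu_i$ of $H_k$ satisfies $(\nu_i)_+^2\le(\mu_{k+i})_+^2+\mathcal E_k$, where $\mu_j=0$ for $j>n$.*

Call $X_k$ *$\epsilon$-sorted* if it has a thin QR factorization $X_k=QR$, with positive diagonal in $R$, such that
$$\|R-M_k^{1/2}\|_F\le\epsilon,\qquad\|BQ-QM_k\|_F\le\epsilon.$$
This property passes to $X_j$ for $j<k$. Fix $\epsilon_0=\kappa^{-C_0}$, where $C_0$ is a sufficiently large absolute constant.

**Lemma 3.4.** *Let $0<\epsilon\le\epsilon_0$ and $t_1\ge12/\alpha$. If $\mathcal E_j^{(t_1)}\le\epsilon_0\epsilon^2$ for all $j\le k$, then $X_k^{(t)}$ is $\epsilon$-sorted for all $t\ge t_1$.*

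**Lemma 3.5.** *Let $0<\gamma\le\mu_k$. If $h(k)=0$, let $t\ge12/(\alpha\mu_1)$. Otherwise, suppose that $X_{h(k)}$ is $\epsilon_0$-sorted from a time $t_1\ge12/\alpha$ on, and let*
$$t\ge t_1+\frac{C}{\alpha\mu_k}\log\frac{2p}\gamma.$$
*Then $d_k^{(t)}\le\frac53\mu_k$ and $H_{k-1}^{(t)}\preceq\frac53\mu_kI$.*

*Moreover, let $\vartheta\in[\frac78\mu_k,\mu_k]$ have distance at least $\gamma$ from $\operatorname{spec}(B)$. For $j\in\{k-1,k\}$, the matrices $J_t=\alpha(H_j^{(t)}-\vartheta I)$ satisfy*
$$J_{t+1}\preceq J_t+J_t^2.\tag{3.3}$$

Here $\|J_t\|\le5\alpha<1$, so $J_t+J_t^2$ has the same inertia as $J_t$. Hence (3.3) implies that **the number of eigenvalues of $H_j^{(t)}$ above $\vartheta$ cannot increase**.

**Lemma 3.6.** *Let $k\le p$, $0<\eta\le\mu_p^2$ and $0<\delta<1$, and set*
$$L_\eta=\frac1{\mu_1}+\log\frac n{\alpha\eta\sigma\delta}.$$
*If $h(k)=0$, put $t_0=\lceil12/(\alpha\mu_1)\rceil$. Otherwise fix an integer $t_1\ge12/\alpha$ and put $t_0=t_1+\lceil C_1L_\eta/(\alpha\mu_p)\rceil$. Let*
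$$N=\Big\lceil\frac{C_2\,p^2\mu_1(\alpha t_0+L_\eta)}{\alpha\eta}\Big\rceil,$$
*where $C_1,C_2$ are sufficiently large absolute constants.*

*Outside an event of probability $\delta/p$, the following holds. If $X^{(0)}$ is admissible and, when $h(k)>0$, $X_{h(k)}$ is $\epsilon_0$-sorted from $t_1$ on, then*
$$\frac1N\sum_{t=t_0}^{t_0+N-1}\mathcal E_j^{(t)}\le\eta\qquad\text{for all }j\le k.$$

**Lemma 3.7.** *Let $n_k=\#\{j\le n:\mu_j\ge\mu_k\}$ and $T\ge12/\alpha$. Suppose that for every $k\le p$ and $t\ge T$, at most $n_k-k$ eigenvalues of $H_k^{(t)}$ exceed $\mu_k-\Delta/8$. Then there is $X^*\in\mathcal X^*$ such that*
$$\|X^{(t)}-X^*\|_F\le e^{-\alpha\Delta(t-T')/4}\qquad\text{for }t\ge T':=T+\frac{Cp\log(2/\Delta)}{\alpha\Delta}.$$

We state the theorems in the original units.

**Theorem 3.8** (global linear rate). *Let Assumption 3.1 hold, let $0<\delta<1$, and set*
$$T_*=\frac{C\,p^2\kappa^{C(b-1)}}{\alpha\Delta}\Big(\frac\rho{|\lambda_1|}+\log\frac{n\sqrt\rho}{\alpha\Delta\sigma\delta}\Big).$$
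*Outside an event of probability $\delta$, if $X^{(0)}$ is admissible, then there is $X^*\in\mathcal X^*$ with*
$$\|X^{(t)}-X^*\|_F\le\sqrt\rho\;e^{-\alpha\Delta(t-T_*)/4}\qquad\text{for all }t\ge T_*.$$

**Theorem 3.9** (gap-free rate). *Let Assumption 3.1 hold, and let $0<\varepsilon,\delta<1$. Outside an event of probability $\delta$, if $X^{(0)}$ is admissible, then*
$$\|AX^{(t)}-X^{(t)}\Lambda_p\|_F\le\varepsilon\rho^{3/2},\qquad\|(X^{(t)})^\top X^{(t)}+\Lambda_p\|_F\le\varepsilon\rho$$
*for all*
$$t\ge\frac{\kappa^{Cb}}{\alpha\rho\,\varepsilon^2}\log\frac n{\alpha\sqrt\rho\,\sigma\varepsilon\delta}.$$

*Proof of Theorems 3.8 and 3.9.* Put $k_b=p$ and $k_{i-1}=h(k_i)$, so that $k_0=0$. We apply Lemma 3.6 once for each $k_i$. The total failure probability is at most $b\delta/p\le\delta$.

For $i<b$, take $k=k_i$ and $\eta=\epsilon_0^3/p$. If $i>1$, take $t_1=\tau_{i-1}$, the end of the preceding window. At some time in the new window, $\sum_{j\le k_i}\mathcal E_j\le\epsilon_0^3$. By Lemma 3.4, $X_{k_i}$ is $\epsilon_0$-sorted from $\tau_i:=t_0+N$ on. With $\tau_0=0$, these deterministic times satisfy
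$$\alpha\tau_i\le\kappa^C\Big(\alpha\tau_{i-1}+\log\frac n{\alpha\sigma\delta}\Big).$$
At the last stage, $k=p$, we may therefore choose any $0<\eta\le\mu_p^2$ and obtain
$$\alpha t_0+L_\eta\le C\kappa^{C(b-1)}L_\eta.\tag{3.4}$$

For Theorem 3.9, take $\epsilon=\epsilon_0\varepsilon$ and $\eta=\epsilon_0\epsilon^2/p$. As above, $X^{(t)}$ is $\epsilon$-sorted for all $t\ge t_0+N$. Both residuals are then at most $4\epsilon\le\varepsilon$, and (3.4) gives the stated time.

For Theorem 3.8, take $\eta=\mu_p\Delta/2$. For each $k$, some time in the last window has $\mathcal E_k\le\mu_k\Delta/2$. Apply Lemma 3.3(b) at that time, with $i=n_k-k+1$:
$$(\nu_i)_+^2\le(\mu_k-\Delta)^2+\mu_k\Delta/2\le(\mu_k-\Delta/4)^2.$$
Thus at most $n_k-k$ eigenvalues of $H_k$ exceed $\vartheta=\mu_k-\Delta/8$.

Since $C_1$ is large, Lemma 3.5 applies for all $t\ge t_0$ with this $\vartheta$ and $\gamma=\Delta/8$. The eigenvalue count therefore persists, and Lemma 3.7 applies with $T=t_0+N$. Finally, $\mu_1/\mu_p\le3/2$ if $b=1$, and $\mu_1/\mu_p\le\kappa$ always. Together with (3.4), this gives $T'\le T_*$. ∎

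Letting $\delta\to0$ in Theorem 3.8 shows that almost every admissible initial point converges linearly to $\mathcal X^*$. In particular, Theorem 2.1 follows.

A shift leaves the eigenvectors unchanged and removes the dependence on $\kappa$.

**Corollary 3.10.** *Let $A\ne0$ be any symmetric matrix, let $p\le n$, and let $0<\varepsilon,\delta<1$. Apply TriOFM to $A'=A-5\|A\|I$, whose norm and gap we denote by $\rho'$ and $\Delta'$. Take $\alpha=1/(30p\rho')$, $\bar X=0$ and $\sigma^2=\rho'/n$. With probability at least $1-\delta-e^{-0.8np}$, the distance to the target set of $A'$ is at most $\varepsilon\sqrt{\rho'}$ after*
$$O\Big(\frac{p\|A\|}{\Delta'}\Big(p^2\log\frac{2n\rho'}{\Delta'\delta}+\log\frac1\varepsilon\Big)\Big)$$
*iterations. If $\lambda_p(A)<0$, then $\Delta'\ge\Delta$.*

*Proof.* The spectrum of $A'$ lies in $[-6\|A\|,-4\|A\|]$. Hence $b=1$ and $|\lambda_1(A')|=\rho'$. The initial point is inadmissible with probability $\mathbb P(\chi^2_{np}>4np)\le(4e^{-3})^{np/2}\le e^{-0.8np}$. Apply Theorem 3.8. The shift preserves eigenvalue differences and makes the distance to zero at least $4\|A\|$, which gives the last claim. ∎

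## 4. Proofs of Lemmas

For the block of columns $X$ under consideration, write
$$G=X^\top X,\qquad D=\operatorname{diag}(G),\qquad U=\operatorname{triu}(G).$$
Then
$$X^+=X+\alpha(BX-XU),\qquad U+U^\top=G+D.\tag{4.1}$$
Lemma 3.2 is proved in Appendix A.

### 4.1 Proof of Lemma 3.3

(a) Regard $\mathcal E_k\ge0$ as a function of $x_k$. Its gradient is $-4r$, where $r=H_kx_k$ satisfies $\|r\|\le4\|x_k\|$. The segment from $x_k$ to $x_k+r/20$ lies in $\{\|x\|^2\le2\}$. There the Hessian $4(-H_{k-1}+\|x\|^2I+2xx^\top)$ is at most $40I$. Taylor's formula gives
$$0\le\mathcal E_k-\tfrac15\|r\|^2+\tfrac1{20}\|r\|^2.$$

(b) Append to $X_k$ the top $i$ orthonormal eigenvectors of $H_k$, scaled by $\sqrt{(\nu_l)_+}$. The Eckart–Young theorem for positive semidefinite approximations gives
$$\mathcal E_k\ge\sum_{l\le i}\big((\nu_l)_+^2-(\mu_{k+l})_+^2\big).$$
Every summand is nonnegative by interlacing. ∎

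### 4.2 Proof of Lemma 3.4

Write $X=X_k$, $M=M_k$, $\mu=\mu_p$ and $\eta=\epsilon_0\epsilon^2$. Every smallness condition below holds once $C_0$ is large. We use two elementary facts.

First, along a path $G=R^\top R\succ0$ of Cholesky factorizations, the matrix $\dot RR^{-1}$ is upper triangular with symmetric part $\frac12R^{-\top}\dot GR^{-1}$. Therefore
$$\|\dot R\|_F\le C\|\dot G\|_F/\mu\qquad\text{when }c\mu I\preceq G\preceq CI.\tag{4.2}$$

Second, let $Q$ have orthonormal columns, and put $S=Q^\top BQ$ and $Z=BQ-QS$. If $0<\beta\le1/30$ and $\|W-I\|\le1/10$, then the orthogonal projector $\Pi$ onto the range of $Q+\beta ZW$ satisfies
$$\operatorname{tr}(\Pi B)\ge\operatorname{tr}S+\beta\|Z\|_F^2.\tag{4.3}$$
Indeed, with $Y=\beta ZW$,
$$\operatorname{tr}(\Pi B)-\operatorname{tr}S=\operatorname{tr}\big[(I+Y^\top Y)^{-1}(Z^\top Y+Y^\top Z+Y^\top BY-Y^\top YS)\big].$$
Since $\|Z\|\le1$, the first two terms contribute at least $1.7\beta\|Z\|_F^2$. The others contribute at least $-2\|Y\|_F^2\ge-0.1\beta\|Z\|_F^2$.

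Write $X=QR$, and let $S_j,Z_j$ be the above matrices for the first $j$ columns $Q_j$. Put
$$F=R-M^{1/2},\qquad\varphi_j=\sum_{i\le j}\mu_i-\operatorname{tr}S_j\ge0.$$
We show that for all $t\ge t_1$,
$$\|F\|_F\le\epsilon,\qquad\varphi_j\le\eta/\mu\quad(j\le k).\tag{4.4}$$

This suffices. Inequality (4.3) with $W=I$ and $\beta=1/30$ gives $\|Z_j\|_F^2\le30\varphi_j$. The diagonal entries of $S_k-M$ are $\varphi_{j-1}-\varphi_j$, and its entries below the diagonal in column $j$ have norm at most $\|Z_j\|_F$. Thus (4.4) implies
$$\|BQ-QM\|_F\le\epsilon':=C\sqrt{p\eta/\mu}\le\epsilon.\tag{4.5}$$

*The time $t_1$.* By Lemma 3.3(a), the matrix $V=BX-XU$ satisfies $\|V\|_F^2\le7p\eta$. The identity
$$\mathcal E_j-\mathcal E_{j-1}=\mu_j^2-d_j^2-2x_j^\top H_jx_j$$
gives $|d_j-\mu_j|\le C\sqrt\eta/\mu$. Hence $U+U^\top\succeq D\succeq\frac\mu2I$, so $\|U^{-1}\|\le4/\mu$.

The strictly upper triangular part of $V^\top X-X^\top V=GU-U^\top G$ is $(U-D)U$. It follows that $\|G-M\|_F\le C\sqrt{p\eta}/\mu$, and (4.2) gives $\|F\|_F\le\epsilon$.

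Also $S_k=RUR^{-1}+Q^\top VR^{-1}$ is within $\mu/2$ of $M$. The eigenvalues $s_i$ of $S_j$, in decreasing order, therefore satisfy $0<s_i\le\mu_i$. Writing $R_j$ for the leading $j\times j$ block of $R$, we get from (3.2)
$$\mathcal E_j=\|R_jR_j^\top-S_j\|_F^2+\sum_{i\le j}(\mu_i^2-s_i^2)\ge\mu\varphi_j.$$
This proves (4.4) at $t_1$.

*The induction step.* Let $U_j$ be the leading $j\times j$ block of $U$. Then
$$X_j^+=(Q_j+\alpha Z_jW)W^{-1}R_j,\qquad W^{-1}=I+\alpha(S_j-R_jU_jR_j^{-1}).$$
By (4.4) and (4.5), both $S_j$ and $R_jU_jR_j^{-1}$ are within $C\epsilon/\sqrt\mu$ of $M_j$. Thus (4.3) applies and gives $\varphi_j^+\le\varphi_j$.

Next, $X^+=Q\widetilde R+\alpha(BQ-QM)R$, where $\widetilde R=R+\alpha(MR-RU)$ is upper triangular. Expanding in $F$,
$$\widetilde R=M^{1/2}+F-\alpha\big(FM+M\operatorname{diag}F\big)+O(\alpha\epsilon^2)$$
in Frobenius norm. The linear part multiplies every entry of $F$ by a number in $[0,1-\alpha\mu]$. By (4.2) and (4.5), $\|R^+-\widetilde R\|_F\le C\alpha\epsilon'/\mu$. Consequently,
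$$\|F^+\|_F\le(1-\alpha\mu)\epsilon+C\alpha\epsilon^2+C\alpha\epsilon'/\mu\le\epsilon.\qquad∎$$

### 4.3 Proof of Lemma 3.5

Put $h=h(k)$, so that $\mu_{h+1}\le\frac32\mu_k$. If $h=0$, then $H_h=B\preceq\mu_1I$. If $h>0$, then (3.2) gives $\mathcal E_h\le Cp\epsilon_0$ from time $t_1$ on, so $H_h\preceq\frac{19}{12}\mu_kI$ by Lemma 3.3(b).

Since $H_{i-1}\preceq H_h$ for $i>h$, Lemma 3.2 shows in both cases that, at the stated times,
$$d_i\le\tfrac53\mu_k\le2\vartheta\qquad(h<i\le k).\tag{4.6}$$
This proves the first assertions.

Let $X=X_j$ and $P=XX^\top$. Expanding (4.1) gives the identity
$$P^+-P=\alpha\big[\mathcal R-(H_j-\vartheta I)^2\big]+(X^+-X)(X^+-X)^\top,$$
where
$$\mathcal R=(B-\vartheta I)^2+X(2\vartheta I-D)X^\top.$$
Since $J_{t+1}-J_t=-\alpha(P^+-P)$, it suffices to show $\mathcal R\succeq0$. By (4.6),
$$\mathcal R\succeq(B-\vartheta I)^2-Y,\qquad Y=\sum_{i\le h}(d_i-2\vartheta)x_ix_i^\top.$$
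This finishes the proof when $h=0$.

Suppose $h>0$. Let $\Pi$ be the spectral projector of $B$ for eigenvalues at most $\frac54\mu_k$. We have $M_h\succeq\frac32\mu_kI$, and $\operatorname{triu}(X_h^\top X_h)$ is within $3\epsilon_0$ of $M_h$. Hence (4.1) gives
$$\|\Pi X_h^+\|_F\le(1-\alpha\mu_k/8)\|\Pi X_h\|_F.$$
As $\|X_h^{(t_1)}\|_F^2\le3p$, at the stated times
$$\|Y-(I-\Pi)Y(I-\Pi)\|\le C\|\Pi X_h\|\le\gamma^4/32.\tag{4.7}$$

Write $X_h=QR$. For a unit vector $y\in\ker\Pi$, put $g=Q^\top y$. Since $(M_h-\vartheta I)^2\preceq I$,
$$M_h(M_h-2\vartheta I)=(M_h-\vartheta I)^2-\vartheta^2I\preceq(1-\vartheta^2)(M_h-\vartheta I)^2.$$
Using that $X_h$ is $\epsilon_0$-sorted, we obtain
$$y^\top Yy\le(1-\vartheta^2)\|(M_h-\vartheta I)g\|^2+C\epsilon_0\le(1-\vartheta^2)\|(B-\vartheta I)y\|^2+C\epsilon_0.$$
Also $\|(B-\vartheta I)y\|\ge\mu_k/4$.

Thus the block diagonal matrix $(B-\vartheta I)^2-(I-\Pi)Y(I-\Pi)$ is at least $\mu_k^4/32$ on $\ker\Pi$. On the range of $\Pi$ it is at least $\gamma^2$. Together with (4.7), this proves $\mathcal R\succeq0$. ∎

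### 4.4 Proof of Lemma 3.6

#### 4.4.1 An anti-concentration estimate

The following proposition is the main probabilistic step. Let $\Omega=\{x\in\mathbb R^n:\|x\|^2<2\}$. In this subsection, subscripts on $x$ denote time.

**Proposition 4.1.** *Let $0<a\le1/60$ and $K\ge\max\{n,N,1/a\}$. Let $J_0,\dots,J_N$ be invertible symmetric matrices satisfying*
$$-\tfrac1{10}I\preceq J_t\preceq aI,\qquad\|J_t^{-1}\|\le K,\qquad J_{t+1}\preceq J_t+J_t^2.$$
*Suppose that the number $m_t$ of positive eigenvalues of $J_t$ is always at least one and takes at most $\ell$ values. Consider the recursion*
$$x_{t+1}=(w_tI+J_t)x_t,\qquad w_t=1+a(1-\|x_t\|^2).$$
*Let $\pi\ge0$ be a density of total mass at most one. Let $\mathcal S$ be a Borel set such that, for each $x\in\mathcal S$, the closed ball of radius $1/K$ about $x$ lies in $\Omega$ and $\pi\ge\pi(x)/2$ on that ball.*

*Then, outside a subset of $\mathcal S$ of $\pi$-mass at most $1/K$, every $x_0\in\mathcal S$ satisfies*
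$$\prod_{\tau<t}w_\tau\le K^{C\ell}\qquad\text{for all }t\le N.$$

*Proof.* **Step 1: homogeneous coordinates.** The set $\Omega$ is invariant. Indeed,
$$0\preceq w_tI+J_t\preceq\big(1+a(2-\|x_t\|^2)\big)I,$$
and the map $d\mapsto d(1+a(2-d))^2$ is strictly increasing on $[0,2]$ and fixes $2$.

Put
$$s_t=\prod_{\tau<t}w_\tau^{-1},\qquad\xi_t=s_tx_t,\qquad z_t=(\xi_t,s_t).$$
We must bound $s_t$ from below. The points $z_t$ lie in the convex cone $\{s>0,\ \|\xi\|^2<2s^2\}$ and satisfy
$$\xi_{t+1}=\xi_t+J_t\,\xi_t/w_t,\qquad s_{t+1}=s_t/w_t.$$

Regard $w=1+a(1-\|\xi\|^2/s^2)$ as a function on this cone. With $x=\xi/s$, the Jacobian of $z\mapsto z/w$ is
$$\begin{pmatrix}I+E_{11}&E_{12}\\E_{21}&E_{22}\end{pmatrix}=\frac1wI+\frac{2a}{w^2}\begin{pmatrix}xx^\top&-\|x\|^2x\\x^\top&-\|x\|^2\end{pmatrix}.$$
It depends only on $x$ and is $C$-Lipschitz in $x\in\Omega$. Since $|w-1|\le a\le1/60$,
$$\|E_{11}\|\le0.09,\quad\|E_{12}\|\le0.1,\quad\|E_{21}\|\le2.93a,\quad0\le E_{22}\le\frac1{1+a}.\tag{4.8}$$
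For the last bound, use $1+a=w+a\|x\|^2$. These bounds are preserved by averaging.

**Step 2: a stable boundary value problem.** Put $\widehat J_t=J_t+J_t^2$, which has the same inertia as $J_t$. Compute the inertia of
$$\begin{pmatrix}\widehat J_t&I\\I&J_{t+1}^{-1}\end{pmatrix}$$
from each of its two Schur complements. Since $\widehat J_t-J_{t+1}\succeq0$, the matrix $J_{t+1}^{-1}-\widehat J_t^{-1}$ has exactly $m_t-m_{t+1}\ge0$ negative eigenvalues.

Let the rows of $W_{t+1}$ be orthonormal eigenvectors for these eigenvalues. Then
$$J_{t+1}^{-1}\succeq\widehat J_t^{-1}-3K\,W_{t+1}^\top W_{t+1}.\tag{4.9}$$
Let the rows of $W_0$ be an orthonormal basis of the negative spectral subspace of $J_0$. Let those of $V_t$ be an orthonormal basis of the positive spectral subspace of $J_t$. Define
$$\mathcal O_t(v_0,\dots,v_t)=(W_0v_0,\ W_1v_1,\dots,W_tv_t,\ V_tv_t).$$
This vector has $(n-m_0)+(m_0-m_t)+m_t=n$ entries.

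Consider the following square linear system for $v_0,\dots,v_t\in\mathbb R^n$ and $\varsigma_1,\dots,\varsigma_t\in\mathbb R$, with $\varsigma_0=0$:
$$\begin{aligned}v_{\tau+1}-v_\tau-J_\tau\big((I+E_{11})v_\tau+E_{12}\varsigma_\tau\big)&=g_\tau&&(\tau<t),\\ \varsigma_{\tau+1}-E_{21}v_\tau-E_{22}\varsigma_\tau&=g'_\tau&&(\tau<t),\\ \mathcal O_t(v)&=o.\end{aligned}\tag{4.10}$$
The blocks $E_{ij}$ may depend on $\tau$ and are subject only to (4.8). We claim that the matrix $\mathbf L_t$ of this system is invertible, with
$$\|\mathbf L_t^{-1}\|\le\Gamma:=K^C.\tag{4.11}$$

In the next estimates, sequence norms are $\ell^2$ norms, and $\|v\|$ omits $v_t$. The second equation in (4.10) gives $\|\varsigma\|\le3\|v\|+2K\|g'\|$. Write the first as
$$v_{\tau+1}=v_\tau+J_\tau(v_\tau+e_\tau),\qquad e_\tau=E_{11}v_\tau+E_{12}\varsigma_\tau+J_\tau^{-1}g_\tau.$$
Then
$$\|e\|\le0.4\|v\|+K(\|g\|+\|g'\|).\tag{4.12}$$

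Diagonalizing $J_\tau$ verifies the identity
$$v_{\tau+1}^\top\widehat J_\tau^{-1}v_{\tau+1}-v_\tau^\top J_\tau^{-1}v_\tau=\|v_\tau+e_\tau\|^2-e_\tau^\top(I+J_\tau)^{-1}e_\tau.$$
Sum this over $\tau<t$ and use (4.9). The boundary terms satisfy
$$v_t^\top J_t^{-1}v_t\le K\|V_tv_t\|^2,\qquad-v_0^\top J_0^{-1}v_0\le K\|W_0v_0\|^2.$$
We obtain
$$\|v+e\|^2\le\tfrac{10}9\|e\|^2+3K\|o\|^2,$$
and hence $\|v\|\le2.1\|e\|+\sqrt{3K}\|o\|$. Since $2.1\cdot0.4<1$, inequality (4.12) bounds $v$, and therefore $\varsigma$, by the data. The recursion bounds $v_t$. For $t=0$, the map $\mathcal O_0$ is orthogonal. This proves (4.11).

**Step 3: coordinates for the orbits.** Define $\Psi_t:\Omega\to\mathbb R^n$ by
$$\Psi_t(x_0)=\mathcal O_t(\xi_0,\dots,\xi_t).$$
The difference of two lifted orbits solves (4.10) with $g=g'=0$, where the Jacobians are averaged over segments in the cone. Hence
$$\max_{\tau\le t}\|z_\tau-z'_\tau\|\le\Gamma\|\Psi_t(x_0)-\Psi_t(x_0')\|.\tag{4.13}$$

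Let $\mathbf L_t(x_0)$ be the matrix of (4.10) with the Jacobians evaluated along the orbit of $x_0$. The variables at times $1,\dots,t$ enter the recursion through a unit triangular block. Eliminating them gives
$$|\det D\Psi_t(x_0)|=|\det\mathbf L_t(x_0)|\ne0.$$
So $\Psi_t$ is a diffeomorphism onto an open set. It carries $\pi|_\Omega$ to the density
$$\varpi_t(\Psi_t(x_0))=\frac{\pi(x_0)}{|\det\mathbf L_t(x_0)|}.$$

Suppose $x_0\in\mathcal S$ and $\min_{\tau\le t}s_\tau\ge\theta$, where $0<\theta\le1$. We claim that
$$\varpi_t\ge\tfrac14\varpi_t(\Psi_t(x_0))\quad\text{on the ball of radius }r=\theta K^{-C}\text{ about }\Psi_t(x_0).\tag{4.14}$$

By (4.13), $\Psi_t$ maps the sphere of radius $1/K$ about $x_0$ to points at distance at least $1/(K\Gamma)$ from $\Psi_t(x_0)$. Since $\Psi_t$ is open and $r<1/(K\Gamma)$, each point of the ball in (4.14) equals $\Psi_t(x_0')$ for some $\|x_0'-x_0\|\le1/K$.

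Moreover, $\|x'_\tau-x_\tau\|\le3\|z'_\tau-z_\tau\|/s_\tau\le3\Gamma r/\theta$. Therefore
$$\|\mathbf L_t(x_0')-\mathbf L_t(x_0)\|\le C\Gamma r/\theta.$$
These matrices have order at most $K^3$, so
$$\frac{|\det\mathbf L_t(x_0')|}{|\det\mathbf L_t(x_0)|}\le(1+C\Gamma^2r/\theta)^{K^3}\le2,$$
once the exponent in $r$ is large. This proves (4.14).

**Step 4: the exceptional set is thin.** Let $u\le t$ satisfy $m_u=m_t$, and let $\theta'>0$. Put
$$\mathcal B=\{x_0\in\mathcal S:\ \min_{\tau\le u}s_\tau\ge\theta,\ s_t\le\theta'\}.$$
The matrices $W_{u+1},\dots,W_t$ are empty. Hence $\Psi_u$ and $\Psi_t$ share their first $n-m_u$ coordinates.

Suppose that $x_0,x_0'\in\mathcal B$ and that their images under $\Psi_u$ differ only in the last coordinate. Since $m_u\ge1$, these shared coordinates agree. Thus
$$\|\Psi_t(x_0)-\Psi_t(x_0')\|=\|V_t(\xi_t-\xi_t')\|\le3\theta'.$$
By (4.13),
$$\|\Psi_u(x_0)-\Psi_u(x_0')\|\le\|\xi_u-\xi_u'\|\le3\Gamma\theta'.$$

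Every line parallel to the last coordinate axis therefore meets $\Psi_u(\mathcal B)$ in a set of diameter at most $3\Gamma\theta'$. By (4.14), at each point of this set, $\varpi_u$ is at most $2/r$ times its integral over the line. Fubini's theorem gives
$$\int_{\mathcal B}\pi\le6\Gamma\theta'/r\le K^C\theta'/\theta.\tag{4.15}$$

**Step 5: at most $\ell$ intervals.** Since $m_t$ is nonincreasing, the times $0,\dots,N$ split into at most $\ell$ intervals on which it is constant. Put $\theta_i=K^{-C'(i-1)}$, where $C'$ is a large absolute constant.

For each $t$ in the $i$-th interval, apply (4.15) with $u$ its left endpoint, $\theta=\theta_i$ and $\theta'=2\theta_{i+1}$. The union of these sets has mass at most
$$2(N+1)K^{C-C'}\le1/K.$$
Outside it, suppose $s_\tau\ge\theta_i$ up to the left endpoint of the $i$-th interval, as holds for $i=1$. Then $s_t>2\theta_{i+1}$ throughout that interval. Since $s_{t+1}\ge s_t/2$, the induction continues to the next interval. Hence $s_t\ge K^{-C'\ell}$ for all $t\le N$. ∎

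#### 4.4.2 From column lengths to the objective

We apply the proposition from time $t_0$ on. The next lemma, proved in Appendix B, supplies its hypothesis on the density.

**Lemma 4.2.** *Fix an admissible $X_{j-1}^{(0)}$ and an integer $t_0\ge1$. Let $\mathcal S$ be the set of values of $x_j^{(t_0)}$ arising from admissible $X_j^{(0)}$. There are a density $\pi$ of mass at most one and a number $K_0$, with*
$$\log K_0\le C\Big(\alpha t_0+\log\frac n{\alpha\sigma}\Big),$$
*having the following properties.*

- *On the event that $X_j^{(0)}$ is admissible, $x_j^{(t_0)}$ has density $\pi\mathbf 1_{\mathcal S}$.*
- *We have $\pi(x')\ge\pi(x)/2$ whenever $x\in\mathcal S$ and $\|x'-x\|\le1/K_0$.*

*Proof of Lemma 3.6.* Put $\gamma=c\eta/(p\mu_1)\le\mu_p/16$, where $c$ is small. Fix $j\le k$ and condition on the first $j-1$ initial columns. We may assume that they are admissible and, if $h(j)>0$, that $X_{h(j)}$ is $\epsilon_0$-sorted from $t_1$ on. These conditions involve only the first $j-1$ columns. The matrices $H_{j-1}^{(t)}$ are now deterministic.

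Choose $\vartheta\in[\mu_j-2\gamma,\mu_j-\gamma]$ with the following properties:

- its distance from $\operatorname{spec}(B)$ is at least $\gamma/(8n)$;
- its distance from $\operatorname{spec}(H_{j-1}^{(t)})$ is at least $\gamma/(8n(N+1))$ for $t_0\le t\le t_0+N$.

These conditions exclude a set of length at most $\gamma/2$, so such a $\vartheta$ exists. For large $C_1$, Lemma 3.5 applies to column $j$ from time $t_0$ on, with $\gamma/(8n)$ in place of $\gamma$.

Assume first that $p\ge2$, so that $\alpha\le1/60$. By (3.1), the vector $x_j^{(t_0+t)}/\sqrt\vartheta$ follows the recursion of Proposition 4.1 with
$$a=\alpha\vartheta,\qquad J_t=\alpha\big(H_{j-1}^{(t_0+t)}-\vartheta I\big).$$
Lemmas 3.2 and 3.5 give $-\frac1{12}I\preceq J_t\preceq aI$ and the Riccati inequality. They also give $d_j^{(t_0)}/\vartheta\le40/21$, so the ball of radius $1/60$ about the starting point lies in $\Omega$.

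The matrix $X_{j-1}X_{j-1}^\top$ is positive semidefinite of rank at most $j-1$, and $\mu_j>\vartheta$. By interlacing, $m_t\ge1$ and $m_t$ takes at most $j$ values.

By Lemma 4.2 and the choice of $\vartheta$, all hypotheses hold with a deterministic $K\ge p^2/\delta$ satisfying
$$\log K\le C(\alpha t_0+L_\eta+\log N).$$
Except with conditional probability $\delta/p^2$, admissibility of $X_j^{(0)}$ therefore implies
$$\sum_{t=t_0}^{t_0+N-1}\log\big(1+\alpha(\vartheta-d_j^{(t)})\big)\le Cp\log K.\tag{4.16}$$

If $p=1$, there is a direct argument. For a unit top eigenvector $u$ of $B$,
$$u^\top x_1^{(t_0+N)}=u^\top x_1^{(t_0)}\prod_{t=t_0}^{t_0+N-1}\big(1+\alpha(\mu_1-d_1^{(t)})\big).$$
Integrating the bound of Lemma 4.2 along lines parallel to $u$ shows that the admissible event $|u^\top x_1^{(t_0)}|\le K^{-3}$ has probability at most $1/K$. The left side is bounded by $2$ in absolute value, so (4.16) follows again.

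Put $y_j=\alpha(\mu_j-d_j)$. For $|y|\le1/20$ and $0\le y'\le1/20$, we have $\log(1+y-y')\ge y-y^2-2y'$. Thus (4.16) gives
$$\sum_{t=t_0}^{t_0+N-1}\big(y_j^{(t)}-(y_j^{(t)})^2\big)\le Cp\log K+4\alpha\gamma N.\tag{4.17}$$
This statement does not involve $\vartheta$. Integrating over the earlier columns and taking a union bound, we obtain (4.17) for all $j\le k$, under the hypotheses of the lemma, outside an event of probability $\delta/p$.

By (3.2) and (4.1),
$$\|X_j^+\|_F^2-\|X_j\|_F^2=-\alpha\mathcal E_j+\alpha\sum_{i\le j}(\mu_i^2-d_i^2)+\alpha^2\sum_{i\le j}\|H_ix_i\|^2.$$
Also,
$$\alpha(\mu_i^2-d_i^2)=2\mu_iy_i-y_i^2/\alpha\le2\mu_i(y_i-y_i^2).$$
Let $\Sigma_j=\alpha\sum_t\mathcal E_j^{(t)}$, summed over the window. Use (4.17), Lemma 3.3(a), and $\|X_j^{(t_0)}\|_F^2\le\frac53p\mu_1$ to get
$$\Sigma_j\le C\mu_1(p^2\log K+p\alpha\gamma N)+7\alpha\sum_{i\le j}\Sigma_i.$$
Since $7\alpha p\le7/30$, taking the maximum over $j\le k$ gives
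$$\frac{\Sigma_j}{\alpha N}\le C\mu_1\Big(\frac{p^2\log K}{\alpha N}+p\gamma\Big).$$
Finally, $\log N\le\log C_2+C(\alpha t_0+L_\eta)$. The right side is therefore at most $\eta$ when $c$ is small and $C_2$ is large. ∎

### 4.5 Proof of Lemma 3.7

We construct inductively times $t_k$ and matrices $X_k^*$ such that $BX_k^*=X_k^*M_k$, $(X_k^*)^\top X_k^*=M_k$, and
$$\|X_k^{(t)}-X_k^*\|_F\le\frac\Delta{48}e^{-\alpha\Delta(t-t_k)/4}\qquad(t\ge t_k).\tag{4.18}$$
The induction starts at time $\lceil T\rceil$, with no columns.

Assume (4.18) for $k-1$. For $t\ge t_{k-1}$, put $\omega_t=e^{-\alpha\Delta(t-t_{k-1})/4}$. Then
$$H_{k-1}^{(t)}=\widetilde B+E_t,\qquad\widetilde B=B-X_{k-1}^*(X_{k-1}^*)^\top,\qquad\|E_t\|\le\Delta\omega_t/16.$$
The top eigenvalue of $\widetilde B$ is $\mu_k$, with multiplicity $n_k-k+1$. Its other eigenvalues lie in $[-1,\mu_k-\Delta]$. Let $\Pi$ project onto the top eigenspace, and write
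$$u=\|\Pi x_k\|,\qquad v=\|(I-\Pi)x_k\|.$$

By the hypothesis on $H_k$, this eigenspace contains a unit vector $y$ with $y^\top H_ky\le\mu_k-\Delta/8$. Since $H_k=\widetilde B+E_t-x_kx_k^\top$, it follows that
$$u^2\ge(y^\top x_k)^2\ge\Delta/16\qquad\text{for all }t\ge t_{k-1}.\tag{4.19}$$

We use a scalar comparison, proved by induction from $\omega_{t+1}\ge(1-\alpha\Delta/4)\omega_t$. If nonnegative numbers satisfy
$$r_{t+1}\le(1-\tfrac5{16}\alpha\Delta)r_t+\alpha F\omega_t,$$
then $r_t\le(r_{t_{k-1}}+16F/\Delta)\omega_t$.

Without $E_t$, the update (3.1) multiplies $v/u$ by at most $1-\alpha\Delta/2$. The term $E_t$ changes each of $u^+$ and $v^+$ by at most $C\alpha\Delta\omega_t$. By (4.19), we have $1/u^+\le4/\sqrt\Delta$ and $v/u\le5/\sqrt\Delta$. Hence
$$v^+/u^+\le(1-\alpha\Delta/2)\,v/u+C\alpha\omega_t,$$
which gives $v\le C\Delta^{-1}\omega_t$.

For the length, (3.1) gives
$$|u^+-\sqrt{\mu_k}|\le\big(1-\alpha u(u+\sqrt{\mu_k})\big)|u-\sqrt{\mu_k}|+C\alpha(v+\|E_t\|).$$
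By (4.19) and $\mu_k\ge\Delta$, we have $u(u+\sqrt{\mu_k})\ge5\Delta/16$. Thus $|u-\sqrt{\mu_k}|\le C\Delta^{-2}\omega_t$.

It follows that $\|x_k^+-x_k\|\le C\alpha\Delta^{-2}\omega_t$. Summing the increments, $x_k^{(t)}$ converges to a vector $x_k^*$, with error at most $C\Delta^{-3}\omega_t$. This vector lies in the range of $\Pi$ and has squared norm $\mu_k$. It is therefore a $\mu_k$-eigenvector of $B$ orthogonal to $X_{k-1}^*$.

Thus (4.18) holds with $t_k=t_{k-1}+\lceil C\log(2/\Delta)/(\alpha\Delta)\rceil$. Taking $k=p$ proves the lemma. ∎

## 5. A Lower Bound

**Theorem 5.1.** *Let $n\ge2$, $1\le p\le n$, $0<\Delta\le1/3$, and*
$$A=-\operatorname{diag}(1,1-\Delta,\dots,1-\Delta).$$
*Let Assumption 3.1 hold with $\bar X=0$, and let $0<\varepsilon\le1/2$ and $0<\delta\le1/16$. Conditionally on $X^{(0)}$ being admissible, with probability at least $\delta$, the Frobenius distance from $X^{(t)}$ to $\mathcal X^*$ exceeds $\varepsilon$ for all*
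$$0\le t\le\frac1{2\alpha\Delta}\log\frac{\sqrt n}{100\,\varepsilon\delta}.$$

*Proof.* Let $\theta_t$ be the acute angle between $x_1^{(t)}$ and the first coordinate axis. By (3.1) and Lemma 3.2,
$$\tan\theta_{t+1}=\Big(1-\frac{\alpha\Delta}{1+\alpha(1-d_1^{(t)})}\Big)\tan\theta_t\ge e^{-2\alpha\Delta}\tan\theta_t.$$

Admissibility depends only on the column norms, so it is independent of $\theta_0$. Thus $\tan\theta_0$ has the law of $\|g'\|/|g_1|$, where $(g_1,g')$ is standard Gaussian in $\mathbb R^n$. The Paley–Zygmund inequality gives $\mathbb P(\|g'\|^2\ge(n-1)/4)\ge3/16$. Also $\mathbb P(|g_1|\le16\delta)\ge16\delta/3$.

With probability at least $\delta$, therefore, $\tan\theta_0\ge\sqrt n/(46\delta)$. On this event, $\tan\theta_t>2\varepsilon$ throughout the stated range. Distance at most $\varepsilon$ from $\mathcal X^*$ would imply $\tan\theta_t\le2\varepsilon$. ∎

For these matrices, $b=1$, $\rho=|\lambda_1|=1$, and the gap is $\Delta$. With $\sigma^2=1/n$, Theorem 3.8 gives the upper bound
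$$O\Big(\frac1{\alpha\Delta}\Big(p^2\log\frac n{\alpha\Delta\delta}+\log\frac1\varepsilon\Big)\Big).$$
The two bounds agree up to the factor $p^2$ and the additional term $\log(1/(\alpha\Delta))$.

## References

1. W. Gao, Y. Li and B. Lu. Triangularized orthogonalization-free method for solving extreme eigenvalue problems. arXiv:2005.12161.
2. W. Gao, Y. Li and B. Lu. Global convergence of triangularized orthogonalization-free method. arXiv:2110.06212.
3. J. J. Ryu, X. Xu, H. S. M. Erol, Y. Bu, L. Zheng and G. W. Wornell. Operator SVD with neural networks via nested low-rank approximation. arXiv:2402.03655.
4. M. Jeong, J. J. Ryu, S.-Y. Yun and G. W. Wornell. Variational Monte Carlo for quantum excited states via nested low-rank approximation. arXiv:2611.21434.
5. I. Gemp, B. McWilliams, C. Vernade and T. Graepel. EigenGame unloaded: When playing games is better than optimizing. arXiv:2102.04152.
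6. F. Liao, W. Su and A. Kyrillidis. Provable model-parallel distributed principal component analysis with parallel deflation. arXiv:2502.17615.
7. H. Chen, X. Chen, M. Elmasri and Q. Sun. Gradient descent in matrix factorization: Understanding large initialization. arXiv:2305.19206.
8. J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan and B. Recht. First-order methods almost always avoid strict saddle points. *Mathematical Programming* 176, 2019.
9. S. S. Du, C. Jin, J. D. Lee, M. I. Jordan, B. Póczos and A. Singh. Gradient descent can take exponential time to escape saddle points. *NeurIPS*, 2017.
10. C. Jin, R. Ge, P. Netrapalli, S. M. Kakade and M. I. Jordan. How to escape saddle points efficiently. *ICML*, 2017.
11. W.-Y. Yan, U. Helmke and J. B. Moore. Global analysis of Oja's flow for neural networks. *IEEE Transactions on Neural Networks* 5, 1994.
12. W. A. Coppel. *Dichotomies in Stability Theory*. Lecture Notes in Mathematics 629, Springer, 1978.
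13. M. Hardt and E. Price. The noisy power method: A meta algorithm with applications. *NeurIPS*, 2014.

## Appendix A. Proof of Lemma 3.2

Suppose that $0<\nu\le2$, $0\le y_t\le1/(3\alpha)$, and
$$y_{t+1}\le y_t\big(1+\alpha(\nu-y_t)\big)^2.\tag{A.1}$$
The right side is increasing in $y_t$ and fixes $\nu$. For $y_t>\nu$, it also gives
$$y_{t+1}-\nu\le(y_t-\nu)\big(1-\alpha(y_t-\nu)\big).$$
Consequently $y_{t+1}\le\max\{y_t,\nu\}$. Taking reciprocals while $y_t>\nu$ shows that $y_t\le\nu+1/(\alpha t)$.

If $\alpha\|X_k\|_F^2\le1/6$, then the matrices in (3.1) are positive semidefinite. Hence $d_j$ satisfies (A.1) whenever $H_{j-1}\preceq\nu I$, and $\nu=1$ is always allowed. Induction on time gives
$$\alpha\|X_k^{(t)}\|_F^2\le\alpha\big(\|X_k^{(0)}\|_F^2+p\big)\le\tfrac2{15}+\tfrac1{30}=\tfrac16,$$
together with all the stated bounds on $d_k$.

For the spectral norm, put $X=X_k$, $P=XX^\top$ and $m=\|X\|^2$. We have $\|U\|^2\le\|G\|_F^2\le m\|X\|_F^2\le m/(6\alpha)$. By (4.1),
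$$X(I-\alpha U)(I-\alpha U)^\top X^\top\preceq(1+\alpha m/6)P-\alpha P^2\preceq m(1-\tfrac56\alpha m)I.$$
Therefore $\|X^+\|\le\|X\|(1+\alpha-\frac5{12}\alpha m)$. So $y=\frac5{12}m$ satisfies (A.1) with $\nu=1$, which proves the remaining bound. ∎

## Appendix B. Proof of Lemma 4.2

Put
$$\Phi_t(x)=x+\alpha\big(H_{j-1}^{(t)}-\|x\|^2I\big)x,\qquad r_0^2=\max\Big\{1,\ \frac2{15\alpha}-\|X_{j-1}^{(0)}\|_F^2\Big\}.$$
By Lemma 3.2, admissible orbits satisfy $\|x_j^{(t)}\|\le r_0$, and $\alpha(\|X_{j-1}^{(t)}\|_F^2+r_0^2)\le1/6$. On the ball $O=\{\|x\|<r_0+1/10\}$,
$$\|D\Phi_t-I\|\le\alpha\big(1+\|X_{j-1}^{(t)}\|^2+3\|x\|^2\big)\le0.6.$$
Each $\Phi_t$ is therefore a diffeomorphism of $O$ onto its image.

Restrict the Gaussian law of $x_j^{(0)}$ to the open set of points whose orbits stay in $O$ before time $t_0$. Let $\pi$ be the density of its image at time $t_0$, given by the change of variables formula. The composed map is injective on this open set, which gives the first assertion.

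Fix an admissible orbit. By Lemma 3.2, within distance $1/20$ of $x_j^{(t)}$ we have $\|D\Phi_t-I\|\le\ell_t$, where
$$\ell_0=0.6,\qquad\ell_t=\min\{0.6,\ C(\alpha+1/t)\}\quad(t\ge1).$$
Let $0<r\le1/20$. By the contraction mapping theorem, every point within $(1-\ell_t)r$ of $x_j^{(t+1)}$ has a preimage within $r$ of $x_j^{(t)}$. Hence every $x'$ within
$$1/K_0:=r\prod_{t<t_0}(1-\ell_t)\ge r\,e^{-C\alpha t_0}(2t_0)^{-C}$$
of $x_j^{(t_0)}$ has a backward orbit that stays within $r$ of the given orbit.

The Jacobians along these two orbits differ by at most $Cr$ at each step. Their accumulated determinants therefore differ by a factor of at most $(1+Cr)^{nt_0}$. The ball $O$ and the mean $\bar x_j$ both lie within distance $\alpha^{-1/2}$ of the origin. The two initial Gaussian densities thus differ by a factor of at most $\exp(2r\alpha^{-1/2}\sigma^{-2})$.

With $r=c\alpha\sigma^2/(nt_0)$, the product of these factors is at most $2$. Since $\log t_0\le\alpha t_0+\log(1/\alpha)$, the number $K_0$ satisfies the stated bound. ∎
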